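\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\caC}{\mathcal{C}}
\newcommand{\caF}{\mathcal{F}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\caU}{\mathcal{U}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Qudit Shadow Estimation without Magic and the Power of a Single Memory Qudit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clifford shadow estimation on $n$ qudits of odd prime dimension $d$ has an overhead of order $d$, which one magic gate per copy is known to remove. We prove that the dependence on $d$ can be removed with no magic at all. Stabilizer operations and one qudit of quantum memory estimate the fidelity with any pure state, chosen after the measurements, to error $\varepsilon$ from $O(\varepsilon^{-6})$ copies, uniformly in $d$ and $n$. The memory is necessary: without it every stabilizer protocol, even an adaptive one, needs $\Omega(d/\varepsilon)$ copies. Our protocol measures at most three copies jointly, and two do not suffice when $d\equiv3\pmod 4$. For these primes we also prove that stabilizer protocols with unlimited memory need $\Omega(\min\{\varepsilon^{-3},d/\varepsilon\})$ copies, so magic is necessary for a dimension-independent bound $O(\varepsilon^{-2})$. The upper bound rests on a connection between third moments of Clifford measurements and the Szemer\'edi--Trotter theorem over prime fields. All bounds concern the number of copies and not the cost of classical postprocessing.
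\end{abstract}

\maketitle

\emph{Introduction}---In shadow estimation one measures an unknown state first and decides afterwards which properties to predict \cite{HKP}. On qubits, random Clifford measurements predict any pure-state fidelity to error $\varepsilon$ from $O(\varepsilon^{-2})$ copies, because the qubit Clifford group is a 3-design \cite{Zhu17,Webb16}. This property is lost when the local dimension $d$ is an odd prime. Mao, Yi, and Zhu \cite{MYZ,ZMY} showed that the worst-case variance of the standard estimator is then of order $d$, and that one magic gate in each circuit brings it down to a constant.

Their result raises the question of what the magic gate is needed for. The factor $d$ could be a defect of one estimator, of one measurement, or of stabilizer operations as a whole. Later constructions of optimal ensembles \cite{Anand,YCZ} concern single-copy measurements that need not be stabilizer measurements. The closest lower bound we know is due to Li and Liu \cite{LiLiu}, who showed that the uniformly random Clifford measurement loses a factor of order $d$ in Fisher information. These works do not cover adaptive or collective stabilizer measurements.

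In this Letter we show that the dependence on $d$ is unavoidable for stabilizer protocols without quantum memory, and that it disappears once a single qudit can be stored between copies. The resulting protocol is nonadaptive, works for all mixed inputs and all pure targets, and uses $O(\varepsilon^{-6})$ copies for every $d$ and $n$. Some loss in the dependence on $\varepsilon$ is unavoidable. For large primes $d\equiv3\pmod4$, every stabilizer protocol needs $\Omega(\varepsilon^{-3})$ copies, however much memory it has. In that regime one magic gate per copy outperforms an arbitrarily large stabilizer computer.

Quantum memory is known to help in other learning tasks \cite{CCHL,KWM,AS}. One of our two measurements is a version of Bell sampling \cite{Montanaro}; the use of a vanishing sum of squares to make qudit Weyl operators commute on several copies comes from Refs.~\cite{GNW,ADIS}. The main new step is a bound on third moments of Clifford measurements in terms of point--line incidences in $\bbF_d^2$. It relies on the recent Szemer\'edi--Trotter theorem of Lewko \cite{Lewko}, which is stated in Appendix~B. Complete proofs of our results are given in the Supplemental Material (SM).

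\emph{Shadow estimation with stabilizer protocols}---Throughout, $d$ is an odd prime, $n\ge1$, and $D=d^n$. All implied constants are absolute, and $x\lesssim y$ means $x=O(y)$. We write $\psi=|\psi\>\<\psi|$ for a pure state, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ for the trace, Hilbert--Schmidt, and operator norms, and $A_0$ for the traceless part of $A$.

A protocol receives $N$ copies of an $n$-qudit state $\rho$ and produces a classical record. Given a target $\psi$, an estimate $\hat F_\psi$ of $F=\<\psi|\rho|\psi\>$ is then computed from the record by an arbitrary rule. The measurements do not depend on $\psi$. The protocol is \emph{$\varepsilon$-accurate} if, for all $\rho$ and $\psi$,
\begin{equation}
\Pr\bigl[|\hat F_\psi-F|\le\varepsilon\bigr]\ge2/3 .
\end{equation}

A \emph{stabilizer protocol} may prepare stabilizer states, apply Clifford unitaries, measure in the computational basis, and discard qudits. Its choices may depend on classical randomness and on earlier outcomes; it is \emph{nonadaptive} if they do not depend on outcomes. The copies arrive one at a time, and the protocol has $k$ \emph{memory qudits} if it holds at most $k$ qudits whenever a new copy arrives. It measures \emph{blocks of $t$ copies} if it consists of stages that consume at most $t$ copies each and pass only classical information to later stages. A protocol without memory is the case $t=1$.

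\emph{Shadow estimation without memory}---Our first result shows that neither a different choice of stabilizer measurements nor a better estimator can remove the overhead found in Ref.~\cite{MYZ}; see SM Sec.~\ref{sec:lower}.

\begin{theorem}\label{thm:nomemory}
Suppose $0<\varepsilon\le1/16$. Every $\varepsilon$-accurate stabilizer protocol without memory satisfies
\begin{equation}
N\ge\frac{d+1}{12\varepsilon}.
\end{equation}
If $d\equiv3\pmod4$, the same bound holds for stabilizer protocols that measure blocks of two copies.
\end{theorem}

Together with the upper bound of Ref.~\cite{MYZ}, this shows that the sample complexity without memory is $\Theta(d)$ at any fixed precision $\varepsilon\le1/16$.

\emph{The power of a single memory qudit}---The following theorem is our main result. It is proved in SM Sec.~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Suppose $0<\varepsilon<1$. There is a nonadaptive stabilizer protocol with one memory qudit that measures blocks of three copies, uses
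\begin{equation}
N=O(\varepsilon^{-6})
\end{equation}
copies, and satisfies $\bbE|\hat F_\psi-\<\psi|\rho|\psi\>|\le\varepsilon$ for all $\rho$ and $\psi$.
\end{theorem}

By Theorem~\ref{thm:nomemory}, neither the memory size nor the block size can be reduced in a statement that is uniform in $d$. Markov's inequality and medians of repetitions give simultaneous estimates for $L$ targets, with failure probability $\delta$, from $O(\varepsilon^{-6}\log(2L/\delta))$ copies.

The theorem extends to Hermitian observables $A=\sum_j a_j\psi_j$ through their spectral decompositions. The estimator $\sum_ja_j\hat F_{\psi_j}$ has mean error at most $\varepsilon\|A\|_1$. If only $\|A\|_2\le1$ is known, we drop the eigenvalues with $|a_j|\le\varepsilon$. This changes $\tr(\rho A)$ by at most $\varepsilon$ and leaves trace norm at most $1/\varepsilon$. Hence $O(\varepsilon^{-12})$ copies suffice for any such observable, again independently of $d$ and $n$.

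We now describe the protocol. Each line $\ell$ through the origin of $\bbF_d^{2n}$ defines a Weyl measurement with projectors $\Pi_{\ell,m}$, $m\in\bbF_d$ (see Appendix~A). An outcome $i=(\ell,m)$ is \emph{heavy} for $\psi$ if
\begin{equation}
\psi_i:=\<\psi|\Pi_i|\psi\>>\eta:=4/\sqrt d .
\end{equation}
Let $\caS_\psi$ be the set of heavy outcomes and put $\nu_i=d\psi_i/D$. We split the target as
\begin{equation}\label{eq:split}
\psi=\frac{\bbI}{D}+H_\psi+B_\psi,\quad
H_\psi:=\sum_{i\in\caS_\psi}\nu_i\Bigl(\Pi_i-\frac{\bbI}{d}\Bigr),
\end{equation}
and call $H_\psi$ the heavy part and $B_\psi$ the light part. This splitting is used only in postprocessing. An uncertainty relation shows that $\sum_{i\in\caS_\psi}\nu_i\le2$, although $\caS_\psi$ may be exponentially large.

The heavy part is estimated from \emph{Bell rounds}. Choose a random solution of $a_1^2+a_2^2+1=0$ in $\bbF_d$. The Weyl operators $W_{a_1u}\otimes W_{a_2u}\otimes W_u$ then commute for all $u$, and their statistics give $[\tr(\rho\Pi_i)]^3$ up to $O(1/d)$. One memory qudit gives access to a fraction of about $d/D$ of them, which is enough to estimate the weighted sum $\tr(\rho H_\psi)$.

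The light part is estimated from \emph{chain rounds}. To \emph{compress} $k$ qudits, apply a uniformly random $U\in\Cl(k,d)$, measure the first $k-1$ qudits with outcome $b$, and keep the last qudit. A traceless observable $A$ on the $k$ qudits is replaced by the single-qudit observable
\begin{equation}\label{eq:compress}
A_{U,b}:=\frac{d^{2k}-1}{d^{k-1}(d^2-1)}\bigl(\<b|UAU^\dag|b\>\bigr)_0 .
\end{equation}
A chain round compresses the first copy into the memory. It then compresses the memory together with the second copy, and again together with the third. Finally it measures the memory in a uniformly random stabilizer basis, with outcome $|S\>$. For a traceless Hermitian $n$-qudit observable $A$, define
\begin{equation}
\begin{gathered}
A^{(1)}=A_{U_1,b_1},\quad A^{(j)}=\bigl(A^{(j-1)}\otimes A\bigr)_{U_j,b_j},\\
X_A=(d+1)\<S|A^{(3)}|S\>.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:chain}
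For every state $\rho$ and traceless Hermitian $A$, we have $\bbE X_A=[\tr(\rho A)]^3$. If $A=B_\psi$ for a pure state $\psi$, then
\begin{equation}
\bbE X_A^2=O(1).
\end{equation}
\end{theorem}

The proof occupies SM Secs.~\ref{sec:heavy}--\ref{sec:chain}, and its idea is as follows. A large variance comes from Weyl measurements whose outcome distributions have narrow peaks. On three copies a Weyl measurement returns $m_1+cm_2+c'm_3$, where the $m_j$ are independent single-copy outcomes. For random $c,c'$ this sum smooths out the peaks, unless they lie on a set resembling a subfield. Incidence geometry quantifies the absence of such sets in $\bbF_d$. The same principle underlies randomness extraction from independent sources \cite{BIW}. The peaks that are too sharp for this argument belong to the heavy part.

For targets with enough magic, chain rounds alone suffice. Define
\begin{equation}
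\Xi(\psi):=\frac1D\sum_{u\ne0}|\<\psi|W_u|\psi\>|^4 ,
\end{equation}
which is the quantity underlying the stabilizer 2-R\'enyi entropy \cite{LOH}, with the term $u=0$ omitted.

\begin{proposition}\label{pro:magic}
For all $\rho$ and $\psi$ we have $\bbE X_{\psi_0}^2\lesssim1+d\,\Xi(\psi)$. In particular, if $\Xi(\psi)=O(1/d)$ and $F\ge1/2$, then $O(\varepsilon^{-2})$ chain rounds estimate $F$ with mean error $\varepsilon$.
\end{proposition}

The condition on $\Xi$ holds whenever $|\psi\>$ is Clifford equivalent to $T|+\>\otimes|\varphi\>$, where $T$ is a magic gate of Ref.~\cite{MYZ} and $|\varphi\>$ is arbitrary. Thus, for chain rounds at high fidelity, one magic gate in the target can replace the one in the measurement. A duality of this kind was observed numerically for single copies in Ref.~\cite{MYZ}, and magic in the target is also known to help when circuits are reused \cite{ChenZhu}.

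\emph{The necessity of magic at high precision}---With one magic gate per copy, $O(\varepsilon^{-2})$ copies suffice for all targets \cite{MYZ}. Stabilizer protocols cannot match this bound uniformly in $d$; see SM Sec.~\ref{sec:lower}.

\begin{theorem}\label{thm:precision}
Suppose $d\equiv3\pmod4$ and $0<\varepsilon\le1/16$. Every $\varepsilon$-accurate stabilizer protocol, with any amount of memory and adaptivity, satisfies
\begin{equation}
N=\Omega\bigl(\min\{\varepsilon^{-3},\,d/\varepsilon\}\bigr).
\end{equation}
\end{theorem}

At $\varepsilon=d^{-1/2}$, for example, all stabilizer protocols have overhead $\Omega(\sqrt d)$. The hard input is a maximally mixed state with a small admixture of an unknown stabilizer state. Unless a protocol guesses the right basis, it can detect the admixture only if the affected copies contain the support of a word in a self-orthogonal code. We bound the probability of this event by $O(N\varepsilon^3)$ for every such code, using the spectral method for intersecting families \cite{Friedgut}.

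\emph{Summary}---In odd prime dimension, one memory qudit is necessary and sufficient for stabilizer operations to achieve shadow estimation at a cost independent of $d$ and $n$. Magic remains necessary for a uniform bound $O(\varepsilon^{-2})$. We have not determined the best exponent of $1/\varepsilon$ for stabilizer protocols; our results place it between $3$ and $6$. It is also open whether the exponent exceeds $2$ when $d\equiv1\pmod4$, and for which targets our estimators can be evaluated in time polynomial in $n$.

\onecolumngrid
\vspace{1cm}
\begin{center}\textbf{\large End Matter}\end{center}
\twocolumngrid

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\emph{Appendix A: Weyl operators and marginals}---Let $\omega=e^{2\pi i/d}$ and let $[u,v]$ be the symplectic form on $V=\bbF_d^{2n}$. We write $u\perp v$ if $[u,v]=0$. The Weyl operators obey \cite{Gross}
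\begin{equation}
W_uW_v=\omega^{[u,v]/2}W_{u+v},\quad W_u^\dag=W_{-u}.
\end{equation}
With $\hat A(u):=\tr(AW_u)$ we have $A=D^{-1}\sum_u\hat A(-u)W_u$ and $\sum_u|\hat A(u)|^2=D\|A\|_2^2$.

A Clifford unitary maps $W_u$ to $\omega^{\theta(u)}W_{gu}$, where $g$ is symplectic and $\theta$ is linear. Every such pair $(g,\theta)$ occurs, and a uniformly random Clifford unitary gives a uniformly random $g$. By Witt's theorem, any injective linear map from a subspace of $V$ into $V$ that preserves the form extends to a symplectic map.

For each one-dimensional subspace (line) $\ell\subset V$, fix a generator $u_\ell$. The projector onto the eigenvalue $\omega^m$ of $W_{u_\ell}$ is $\Pi_{\ell,m}=d^{-1}\sum_\alpha\omega^{-\alpha m}W_{\alpha u_\ell}$, and
\begin{equation}\label{eq:shift}
W_v\Pi_{\ell,m}=\Pi_{\ell,m+[u_\ell,v]}W_v .
\end{equation}
The \emph{marginal} of $A$ on $\ell$ is the function $A_\ell(m):=\tr(A\Pi_{\ell,m})$.

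For a function $f$ on $\bbF_d$, let $f^\circ$ be $f$ minus its mean and let $\hat f(\alpha)=\sum_m\omega^{\alpha m}f(m)$. Norms $\|\cdot\|_p$ of functions and vectors refer to counting measure. Then $\widehat{A_\ell}(\alpha)=\hat A(\alpha u_\ell)$, and
\begin{equation}\label{eq:parseval}
\|A_\ell\|_1\le\|A\|_1,\quad \frac dD\sum_\ell\|A_\ell^\circ\|_2^2=\|A_0\|_2^2 .
\end{equation}

\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}
\emph{Appendix B: Incidences over prime fields}---We use the following theorem of Lewko \cite{Lewko}; see also Ref.~\cite{MiaoXie}, and Refs.~\cite{BKT,SdZ} for earlier bounds. For every prime $d$, the number of incidences between $P$ points and $Q$ affine lines in $\bbF_d^2$ is
\begin{equation}\label{eq:ST}
O\bigl((PQ)^{2/3}+P+Q+PQ/d\bigr).
\end{equation}

For $X,Y\subset\bbF_d$ and $c\ne0$, let $r_c(m)$ count the solutions of $x+cy=m$ in $X\times Y$. There is an absolute constant $C_0\ge2$ such that, for all $k\ge C_0(1+|X||Y|/d)$,
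\begin{equation}\label{eq:rich}
\#\{(c,m):r_c(m)\ge k\}\lesssim|X|^2|Y|^2/k^3 .
\end{equation}
To see this, let $Q$ be the left side and $P=|X||Y|$. There are at least $kQ$ incidences, and the last two terms of Eq.~\eqref{eq:ST} account for at most $kQ/2$ when $C_0$ is large. Hence $Q\lesssim P^2/k^3+P/k$. If $Q>0$, then $k\le\min\{|X|,|Y|\}$, so $P/k\le P^2/k^3$.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
\textbf{\large Qudit Shadow Estimation without Magic and the Power of a Single Memory Qudit: Supplemental Material}
\end{center}

Sections~\ref{sec:heavy}--\ref{sec:moments} contain auxiliary results. Theorem~\ref{thm:chain} and Proposition~\ref{pro:magic} are proved in Sec.~\ref{sec:chain}, Theorem~\ref{thm:main} in Sec.~\ref{sec:main}, and Theorems~\ref{thm:nomemory} and \ref{thm:precision} in Sec.~\ref{sec:lower}.

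\section{Heavy and light parts of a state}\label{sec:heavy}

\begin{lemma}\label{lem:uncertainty}
Every pure state $\psi$ satisfies $\sum_{i\in\caS_\psi}\psi_i\le2D/d$.
\end{lemma}

\begin{proof}
Write $\caS=\caS_\psi$. Let $Q_\ell$ be the sum of the heavy projectors on $\ell$, and let $s_\ell$ be their number. The operator $\sum_\ell Q_\ell$ has the same norm as the block matrix $(Q_\ell Q_{\ell'})_{\ell,\ell'}$. This norm is at most that of the scalar matrix $(\|Q_\ell Q_{\ell'}\|)_{\ell,\ell'}$, where only lines with $s_\ell>0$ are included.

If $\ell\not\perp\ell'$, Eq.~\eqref{eq:shift} gives $\Pi_{\ell,m}\Pi_{\ell',m'}\Pi_{\ell,m}=\Pi_{\ell,m}/d$, and hence $\|Q_\ell Q_{\ell'}\|\le\sqrt{s_\ell s_{\ell'}/d}$. The scalar matrix is therefore bounded entrywise by $\Gamma_{\ell\ell'}+\sqrt{s_\ell s_{\ell'}/d}$, where $\Gamma_{\ell\ell'}$ is the indicator of $\ell\perp\ell'$. The second matrix has norm $|\caS|/\sqrt d$.

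Consider $\Gamma$ on the set of all lines. A line is orthogonal to $(d^{2n-1}-1)/(d-1)$ lines, which is less than a fraction $1/d$ of all lines. Two distinct lines are both orthogonal to $(d^{2n-2}-1)/(d-1)$ lines. Thus $\Gamma^2$ acts as $(D/d)^2$ on vectors with zero sum, and $x^{\top}\Gamma x\le(D/d)\|x\|_2^2+(\sum_\ell x_\ell)^2/d$ for real $x$. The restriction of $\Gamma$ to at most $|\caS|$ lines has nonnegative entries, so its norm is at most $D/d+|\caS|/d$. It follows that
\begin{equation}
\sum_{i\in\caS}\psi_i\le\Bigl\|\sum_\ell Q_\ell\Bigr\|\le\frac Dd+\frac{2|\caS|}{\sqrt d}\le\frac Dd+\frac12\sum_{i\in\caS}\psi_i ,
\end{equation}
where the last step uses $\psi_i>4/\sqrt d$.
\end{proof}

From now on we fix $\psi$ and write $B=B_\psi$ and $H=H_\psi$. Sums over $i=(\ell_i,m_i)$ run over $\caS_\psi$, and $\nu(\ell):=\sum_{i:\ell_i=\ell}\nu_i$. Since $\psi_\ell$ is a probability vector, Lemma~\ref{lem:uncertainty} gives
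\begin{equation}\label{eq:nu}
\nu(\ell)\le d/D,\qquad |\nu|:=\sum_i\nu_i\le2 .
\end{equation}
The operator $\Pi_{\ell,m}-\bbI/d$ has zero marginal on every line other than $\ell$. Hence $B_\ell=g_\ell^\circ$, where $g_\ell$ is obtained from $\psi_\ell$ by setting the heavy entries to zero. Heavy entries exceed $2/d$, so $\|g_\ell^\circ\|_2\le\|g_\ell-1/d\|_2\le\|\psi_\ell^\circ\|_2$. Thus $B$ is traceless and Hermitian, and
\begin{equation}\label{eq:B}
\|B_\ell\|_\infty\le\eta,\qquad\|B_\ell\|_1\le2,\qquad\|B\|_2\le1 .
\end{equation}

For $v\in V$ define $\deg(v):=\sum_{\ell\perp v}\nu(\ell)$.

\begin{lemma}\label{lem:degree}
The sum of $\deg(v)$ over all $v\in V$ with $\deg(v)>2\eta$ is at most $9D$.
\end{lemma}

\begin{proof}
The degree is constant on the nonzero vectors of a line. Let $\caU$ be the set of lines of degree larger than $2\eta=8/\sqrt d$, and let $\Sigma$ be the sum of their degrees. Choose a uniformly random $n$-dimensional subspace $R\subset V$, not necessarily isotropic. Then $R^\perp$ is also uniformly random. Put
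\begin{equation}
h=\sum_{\ell\subset R}\nu(\ell),\qquad z=\#\{\ell'\in\caU:\ell'\subset R^\perp\}.
\end{equation}
A given line lies in $R$ with probability $1/(D+1)$, and two distinct lines do so with probability at most $D^{-2}$. By Eq.~\eqref{eq:nu},
\begin{equation}
\bbE h\le\frac2D,\qquad \bbE h^2\le\frac{2d+4}{D^2}\le\frac{4d}{D^2},\qquad \bbE\,z(z-1)\le\frac{|\caU|^2}{D^2}.
\end{equation}
If $\ell\perp\ell'$, then $\ell\subset R\subset\ell'^\perp$ has probability $\frac1{D+1}\cdot\frac{D-1}{D^2/d-1}\ge d/(2D^2)$. Using $z\le1+\sqrt{z(z-1)}$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\frac{d}{2D^2}\Sigma\le\bbE hz\le\frac2D+\frac{2\sqrt d\,|\caU|}{D^2}.
\end{equation}
So $\Sigma\le4D/d+4|\caU|/\sqrt d\le4D/d+\Sigma/2$, that is, $\Sigma\le8D/d$. Each line has $d-1$ nonzero vectors, and $\deg(0)\le2\le D$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:pinch}
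Every state $\rho$ satisfies $\bigl|\sum_i\nu_i\tr(\rho\,\Pi_iB\Pi_i)\bigr|\le30\eta$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:shift}, $\Pi_iW_v\Pi_i$ equals $\Pi_iW_v$ if $v\perp\ell_i$ and vanishes otherwise. The sum in question is therefore
\begin{equation}
G=\frac1{Dd}\sum_i\nu_i\sum_{v\perp\ell_i}\sum_{\alpha\in\bbF_d}\omega^{-\alpha m_i}\hat\rho(w)\hat B(-v),\qquad w:=v+\alpha u_{\ell_i}.
\end{equation}
Substitute $(\beta v,\beta\alpha)$ for $(v,\alpha)$ and average over $\beta\ne0$. Because $\hat B(0)=0$, this replaces the summand by $d/(d-1)$ times
\begin{equation}\label{eq:avg}
\frac1d\sum_{\beta\in\bbF_d}\omega^{-\beta\alpha m_i}\hat\rho(\beta w)\hat B(-\beta v).
\end{equation}
We bound this expression in two ways. First, $\beta\mapsto\hat\rho(\beta w)$ is the Fourier transform of a probability vector. Hence \eqref{eq:avg} is an average of values of a marginal of $B$ (or zero if $v=0$), and its modulus is at most $\eta$. Second, its modulus is at most $b(v)r(w)$, where
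\begin{equation}
b(v)^2=\frac1d\sum_{\beta\ne0}|\hat B(\beta v)|^2,\qquad r(w)^2=\frac1d\sum_{\beta\ne0}|\hat\rho(\beta w)|^2 .
\end{equation}
Both $\sum_vb(v)^2$ and $\sum_wr(w)^2$ are at most $D$.

Let $k(v,w)$ be the sum of $\nu_i/d$ over all $i$ with $v\perp\ell_i$ and $w-v\in\ell_i$. This kernel is symmetric and has row sums $\deg(v)$. We have shown that
\begin{equation}
|G|\le\frac3{2D}\sum_{v,w}k(v,w)\min\{\eta,\,b(v)r(w)\}.
\end{equation}
By Lemma~\ref{lem:degree}, the pairs in which $v$ or $w$ has degree larger than $2\eta$ contribute at most $18D\eta$ to the sum. For the other pairs we use $b(v)r(w)\le[b(v)^2+r(w)^2]/2$, which gives at most $2D\eta$.
\end{proof}

\section{A trilinear estimate over prime fields}\label{sec:incidence}

For functions on $\bbF_d$ and $c\ne0$, define $(g*_cf)(m)=\sum_{x+cy=m}g(x)f(y)$. Its Fourier transform is $\hat g(\alpha)\hat f(c\alpha)$. If $f$ has mean zero, Parseval's identity gives
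\begin{equation}\label{eq:second}
\sum_{c\ne0}\|g*_cf\|_2^2=d\,\|g^\circ\|_2^2\,\|f\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:planes}
Suppose $Y\subset\bbF_d$ has $a$ elements and $f=1_Y^\circ$. Then
\begin{equation}
\sum_{c,c'\ne0}\|(f*_cf)*_{c'}f\|_3^3\lesssim da^6+d^2a^4 .
\end{equation}
\end{lemma}

\begin{proof}
Assume $a\ge1$. We first show that every set $X$ with $x\ge1$ elements satisfies
\begin{equation}\label{eq:bilinear}
\sum_{c'\ne0}\|1_X*_{c'}f\|_3^3\lesssim dax+a^2x^2\ln(ed/x).
\end{equation}
Here $1_X*_{c'}f=1_X*_{c'}1_Y-ax/d$. The pairs $(c',m)$ at which $1_X*_{c'}1_Y$ is below $C_0(1+ax/d)$ contribute $O((1+ax/d)\,dax)$, by Eq.~\eqref{eq:second}. The remaining values lie between $ax/d$ and $a$, so they fall into $O(\ln(ed/x))$ dyadic ranges. Each range contributes $O(a^2x^2)$ by Eq.~\eqref{eq:rich}. This proves Eq.~\eqref{eq:bilinear}.

Now put $r_c=1_Y*_c1_Y$. Since $f$ has mean zero, $(f*_cf)*_{c'}f=r_c*_{c'}f$. Let $k_j=2^jC_0(1+a^2/d)$ for $j\ge0$. Write $r_c=r_c^\flat+\sum_{j\ge0}r_c^{j}$, where $r_c^\flat$ keeps the values below $k_0$ and $r_c^j$ keeps the values in $[k_j,2k_j)$.

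The values removed from $r_c^\flat$ are at least twice the mean $a^2/d$ of $r_c$. Hence $\|(r_c^\flat)^\circ\|_2\le\|r_c^\flat-a^2/d\|_2\le\|r_c^\circ\|_2$. Two applications of Eq.~\eqref{eq:second} give $\sum_{c,c'}\|r_c^\flat*_{c'}f\|_2^2\le d^2a^3$. Also $\|r_c^\flat*_{c'}f\|_\infty\le2ak_0\lesssim a+a^3/d$. Therefore
\begin{equation}
\sum_{c,c'}\|r_c^\flat*_{c'}f\|_3^3\lesssim d^2a^4+da^6 .
\end{equation}

Let $x_{c,j}$ be the size of the support of $r_c^j$. Then $x_{c,j}\le a^2/k_j\le2^{-j}d$, and $\sum_cx_{c,j}\lesssim a^4/k_j^3$ by Eq.~\eqref{eq:rich}. The function $r_c^j/(2k_j)$ is a convex combination of indicators of subsets of its support. Since $x\ln(ed/x)$ increases on $(0,d]$, Eq.~\eqref{eq:bilinear} yields
\begin{equation}
\sum_{c,c'}\|r_c^j*_{c'}f\|_3^3\lesssim k_j^3\sum_cx_{c,j}\bigl[da+a^2\,2^{-j}d\,(j+1)\bigr]\lesssim da^5+2^{-j}(j+1)\,da^6 .
\end{equation}
As $r_c\le a$, only indices with $2^j\le d/a$ occur. By Minkowski's inequality, the pieces $r_c^j$ together contribute $O(da^5\ln^3(ed/a)+da^6)$. The bound $\ln^3(ed/a)\lesssim d/a$ completes the proof.
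\end{proof}

For $\lambda\in\bbF_d\setminus\{0,1\}$ define
\begin{equation}\label{eq:T}
T_\lambda(f_1,f_2,f_3):=\sum_{x,y}f_1\bigl((1-\lambda)x+\lambda y\bigr)f_2(x)f_3(y)
=\frac1d\sum_\alpha\hat f_1(-\alpha)\hat f_2\bigl((1-\lambda)\alpha\bigr)\hat f_3(\lambda\alpha).
\end{equation}
We regard $T$ as a vector indexed by $\lambda$. If one argument has mean zero, then adding constants to the other two does not change $T$. In the first expression any two of the three points determine the third. So $|T_\lambda|$ is at most the $\infty$-norm of any one argument times the $1$-norms of the other two.

\begin{lemma}\label{lem:trilinear}
Suppose $f_1,f_2,f_3:\bbF_d\to\mathbb C$ satisfy $\|f_j\|_1\le2$ and $\|f_j\|_\infty\le2\eta$. Then
\begin{equation}
\|T(f_1^\circ,f_2^\circ,f_3^\circ)\|_3\lesssim\bigl(\|f_1\|_2\|f_2\|_2\|f_3\|_2\bigr)^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w(a)=(a^6+da^4)^{1/9}$. We first prove that sets $Y_j$ of sizes $a_j$ satisfy
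\begin{equation}\label{eq:sets}
\|T(g_1,g_2,g_3)\|_3\lesssim w(a_1)w(a_2)w(a_3),\qquad g_j:=1_{Y_j}^\circ .
\end{equation}
Write $T_\lambda=T_\lambda(g_1,g_2,g_3)$, which is real, and put $G_j^{c,c'}=(g_j*_cg_j)*_{c'}g_j$. By Fourier inversion,
\begin{equation}
\sum_m\prod_{j=1}^3G_j^{c,c'}(m)=\frac1{d^2}\sum_{\alpha_1+\alpha_2+\alpha_3=0}\ \prod_{j=1}^3\hat g_j(\alpha_j)\hat g_j(c\alpha_j)\hat g_j(c'\alpha_j).
\end{equation}
Only triples with all $\alpha_j\ne0$ contribute. Each has a unique representation $(-\alpha,(1-\lambda)\alpha,\lambda\alpha)$ with $\alpha\ne0$ and $\lambda\ne0,1$. When we sum over $c,c'\ne0$, the variables $\alpha,c\alpha,c'\alpha$ run independently over the nonzero elements. H\"older's inequality and Lemma~\ref{lem:planes} then give
\begin{equation}
\sum_\lambda T_\lambda^3=\frac1d\sum_{c,c',m}\prod_{j=1}^3G_j^{c,c'}(m)\lesssim\prod_{j=1}^3w(a_j)^3 .
\end{equation}

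To pass to absolute values, note that $T_\lambda=T_\lambda(1_{Y_1},1_{Y_2},1_{Y_3})-a_1a_2a_3/d\ge-a_1a_2a_3/d$. The map $(\alpha,\lambda)\mapsto((1-\lambda)\alpha,\lambda\alpha)$ is injective for $\alpha\ne0$. So the Cauchy--Schwarz inequality in Eq.~\eqref{eq:T} gives $\sum_\lambda T_\lambda^2\le d\prod_j\|g_j\|_2^2\le da_1a_2a_3$. It follows that
\begin{equation}
\sum_\lambda|T_\lambda|^3\le\sum_\lambda T_\lambda^3+\frac{2a_1a_2a_3}d\sum_\lambda T_\lambda^2\le\sum_\lambda T_\lambda^3+2(a_1a_2a_3)^2 .
\end{equation}
Since $a^2\le w(a)^3$, this proves Eq.~\eqref{eq:sets}.

For general $f_j$, separate real and imaginary parts and then positive and negative parts. By trilinearity we may assume $f_j\ge0$. Such a function $f$ satisfies $f^\circ=\int_0^{2\eta}1_{\{f>t\}}^\circ\,dt$. With $s=\|f\|_2$, the set $\{f>t\}$ has size $a(t)\le\min\{2/t,s^2/t^2\}$. Using $w(a)\le a^{2/3}+d^{1/9}a^{4/9}$, we find
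\begin{equation}
\int_0^{2\eta}w(a(t))\,dt\le\int_0^\infty\min\Bigl\{\frac2t,\frac{s^2}{t^2}\Bigr\}^{2/3}dt+d^{1/9}\int_0^{2\eta}\Bigl(\frac st\Bigr)^{8/9}dt\lesssim s^{2/3}\bigl[1+(d\eta s^2)^{1/9}\bigr].
\end{equation}
Here $s^2\le4\eta$, so $d\eta s^2\le64$. The lemma follows from Eq.~\eqref{eq:sets} and Minkowski's inequality.
\end{proof}

\section{Third moments of the light part}\label{sec:moments}

We need two families of trilinear forms. They are phase-space versions of the forms that arise from the commutant of the third Clifford tensor power \cite{GNW,ZMY}, although we do not use that theory. For $\lambda\ne0,1$ let
\begin{equation}\label{eq:kappa}
\kappa_\lambda(A_1,A_2,A_3):=\frac1D\sum_{u\ne0}\hat A_1(-u)\hat A_2\bigl((1-\lambda)u\bigr)\hat A_3(\lambda u)=\frac dD\sum_\ell T_\lambda(A_{1,\ell}^\circ,A_{2,\ell}^\circ,A_{3,\ell}^\circ).
\end{equation}
For all $\lambda\in\bbF_d$ let
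\begin{equation}\label{eq:tau}
\begin{aligned}
\tau_\lambda(A_1,A_2,A_3)&:=\frac1D\sum_v\tr\bigl(A_1W_{\lambda v}A_2W_{(1-\lambda)v}\bigr)\hat A_3(-v)\\
&\phantom{:}=\frac1{D^2}\sum_{u,v}\omega^{(1-2\lambda)[u,v]/2}\hat A_1(-u-v)\hat A_2(u)\hat A_3(v).
\end{aligned}
\end{equation}
The second expression follows by expanding $A_2$ in Weyl operators. It shows that $\tau_\lambda$ is invariant under cyclic permutations of its arguments. The first expression gives $\tau_0=\tr(A_1A_2A_3)$, $\tau_1=\tr(A_1A_3A_2)$, and $\tau_\lambda(A_1,\bbI,A_3)=\tr(A_1A_3)$. For pure states $\varphi,\psi$ and $\lambda\ne0,1$ it also gives
\begin{equation}\label{eq:swap}
\tau_\lambda(\varphi,\psi,A)=\kappa_\lambda\bigl(A,|\varphi\>\<\psi|,|\psi\>\<\varphi|\bigr)+|\<\varphi|\psi\>|^2\tr(A)/D .
\end{equation}

\begin{lemma}\label{lem:kappa}
Suppose each of $A_1,A_2,A_3$ is either $B$ or of the form $|\varphi\>\<\varphi'|$ with unit vectors, and at least one of them is $B$. Then $\|\kappa(A_1,A_2,A_3)\|_3\lesssim1$.
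\end{lemma}

\begin{proof}
For $A=|\varphi\>\<\varphi'|$ and $i=(\ell,m)$ we have $|A_\ell^\circ(m)|\le\max\{\varphi_i,\varphi_i'\}+1/d$. Write $A_\ell^\circ=A_\ell^\sharp+A_\ell^\flat$, where $A_\ell^\sharp$ keeps the entries indexed by $\caS_\varphi\cup\caS_{\varphi'}$. Both pieces have $1$-norm at most $2$. Equation~\eqref{eq:parseval} and Lemma~\ref{lem:uncertainty} give
\begin{equation}
\|A_\ell^\flat\|_\infty\le2\eta,\qquad\frac dD\sum_\ell\|A_\ell^\flat\|_2^2\le1,\qquad\frac dD\sum_\ell\|A_\ell^\sharp\|_1\le8 .
\end{equation}
By Eq.~\eqref{eq:B}, the same statements hold for $A=B$ with $B_\ell^\sharp=0$ and $B_\ell^\flat=B_\ell$.

Insert these decompositions in Eq.~\eqref{eq:kappa}. Every nonzero term has an argument $B_\ell$. A term that also has an argument $A_\ell^\sharp$ is at most $2\eta\|A_\ell^\sharp\|_1$ in modulus. These terms contribute $O(\eta)$ to each $\kappa_\lambda$, and hence $O(d^{1/3}\eta)=O(1)$ to the $3$-norm.

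In the remaining term all arguments may be centered, because $B_\ell$ has mean zero. By Lemma~\ref{lem:trilinear} and the inequality of arithmetic and geometric means, its $3$-norm is at most a constant times $(d/D)\sum_\ell\sum_j\|A_{j,\ell}^\flat\|_2^2\le3$.
\end{proof}

\begin{lemma}\label{lem:light}
Every state $\rho$ satisfies $\|\kappa(\rho,B,B)\|_3+\|\tau(\rho,B,B)\|_3\lesssim1$.
\end{lemma}

\begin{proof}
By convexity we may assume that $\rho$ is pure, so Lemma~\ref{lem:kappa} bounds $\kappa$. The entries $\tau_0$ and $\tau_1$ equal $\tr(\rho B^2)\le1$. For $\lambda\ne0,1$ we expand the middle argument by Eq.~\eqref{eq:split}:
\begin{equation}
\tau_\lambda(\rho,B,B)=\tau_\lambda(\rho,\psi,B)-\sum_i\nu_i\tau_\lambda(\rho,\Pi_i,B)+\Bigl(\frac{|\nu|}d-\frac1D\Bigr)\tr(\rho B).
\end{equation}
The first term has bounded $3$-norm by Eq.~\eqref{eq:swap} and Lemma~\ref{lem:kappa}. The last term is $O(1/d)$ for each $\lambda$.

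For the middle term, group the vectors $v$ in Eq.~\eqref{eq:tau} according to $j=[u_\ell,v]$. Equation~\eqref{eq:shift} gives
\begin{equation}
\tau_\lambda(\rho,\Pi_{\ell,m},B)=\sum_{j\in\bbF_d}\tr\bigl(\rho\,\Pi_{\ell,m+\lambda j}\,B\,\Pi_{\ell,m+(\lambda-1)j}\bigr).
\end{equation}
For $j\ne0$ the map $(\lambda,j)\mapsto(m+\lambda j,m+(\lambda-1)j)$ is injective. So the terms with $j\ne0$ form a vector in $\lambda$ whose $1$-norm is at most
\begin{equation}
\sum_{x,y}\|\Pi_{\ell,y}\,\rho\,\Pi_{\ell,x}\|_2\,\|\Pi_{\ell,x}B\Pi_{\ell,y}\|_2\le\|\rho\|_2\|B\|_2\le1 .
\end{equation}
After weighting by $\nu_i$ they contribute at most $2$ to the $3$-norm. The terms with $j=0$ do not depend on $\lambda$, and they contribute at most $30\eta\,d^{1/3}\lesssim1$ by Lemma~\ref{lem:pinch}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:chain} and Proposition~\ref{pro:magic}}\label{sec:chain}

\subsection{Auxiliary results}

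We keep track of the state and the observable on each branch of a chain round. A \emph{family} $\caF$ is a finite collection of pairs $(\sigma,A)$ on a common system, where $\sigma\ge0$ and $A$ is traceless and Hermitian. The probability of a branch is included in $\sigma$. The \emph{value} of $\caF$ is $\sum_\caF\tr(\sigma A)$. In this subsection $D$ denotes the dimension of the system on which $\caF$ lives. Define
\begin{equation}
\begin{gathered}
\Phi(u,v)=\sum_\caF\hat\sigma(-u-v)\hat A(u)\hat A(v),\qquad K_c=\frac1D\sum_u\Phi(u,cu)\quad(c\ne0),\\
J_s=\frac1{D^2}\sum_{[u,v]=s}\Phi(u,v),\qquad\tau_\lambda=\sum_s\omega^{(1-2\lambda)s/2}J_s,\qquad\caN_p(\caF)=\|K\|_p+\|\tau\|_p .
\end{gathered}
\end{equation}
Note that $\Phi(u,v)=0$ if $u=0$ or $v=0$, and that $J_0$ is the mean of $\tau$. For a single pair $(\rho,A)$ with $\tr\rho=1$,
\begin{equation}\label{eq:single}
\tau_\lambda=\tau_\lambda(\rho,A,A),\qquad K_{-1}=\|A\|_2^2,\qquad K_c=\kappa_{c/(1+c)}(\rho,A,A)\quad(c\ne-1).
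\end{equation}
Under tensor products of families, the value and each of the entries $K_c$ and $\tau_\lambda$ are multiplicative. H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\caN_p(\caF\otimes\caF')\le\caN_{p_1}(\caF)\,\caN_{p_2}(\caF'),\qquad 1/p=1/p_1+1/p_2 .
\end{equation}

Compression turns $\caF$ into the single-qudit family $\caF^*$ of all pairs $\bigl(\Pr(U)\<b|U\sigma U^\dag|b\>,\,A_{U,b}\bigr)$, where Clifford unitaries are taken modulo phases.

\begin{lemma}\label{lem:compress}
The families $\caF$ and $\caF^*$ have the same value, and $\caN_p(\caF^*)\le5\caN_p(\caF)$ for $p\ge1$.
\end{lemma}

\begin{proof}
If $D=d$, compression is a random Clifford conjugation, which preserves the value, $K$, and $\tau$. Suppose $D>d$. Let $\caM$ be the subspace of those $u$ for which $UW_uU^\dag$ is diagonal and acts trivially on the last qudit. It is a uniformly random isotropic subspace of size $D/d$, and $\caM^\perp/\caM$ is the phase space of the last qudit. Put
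\begin{equation}
\gamma=\frac{1-D^{-2}}{1-d^{-2}}\in\Bigl[1,\frac98\Bigr],\qquad q=\Pr[u\in\caM^\perp\setminus\caM]=\frac d{\gamma D}\quad(u\ne0).
\end{equation}
The prefactor in Eq.~\eqref{eq:compress} is $1/q=\gamma|\caM|$.

Fix $U$ and a pair $(\sigma,A)$, and write $\sigma_b=\<b|U\sigma U^\dag|b\>$ and $A_b=A_{U,b}$. Expand $|b\>\<b|$ as an average of $|\caM|$ diagonal Weyl operators with phases. The sum over $b$ keeps only the terms whose Weyl labels add up to zero, and in these terms all phases cancel. For nonzero cosets $x,y\in\caM^\perp/\caM$ we obtain
\begin{align}
\sum_b\hat\sigma_b(-x)\hat A_b(x)&=\gamma\sum_{u\in x}\hat\sigma(-u)\hat A(u),\label{eq:c1}\\
\sum_b\hat\sigma_b(-x-y)\hat A_b(x)\hat A_b(y)&=\gamma^2\sum_{u\in x,\,v\in y}\hat\sigma(-u-v)\hat A(u)\hat A(v).\label{eq:c2}
\end{align}
Sum Eq.~\eqref{eq:c1} over $x\ne0$, divide by $d$, and average over $U$. Since $\gamma q/d=1/D$, the value is preserved.

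Equation~\eqref{eq:c2} gives
\begin{equation}
K_c^*=\frac{\gamma^2}d\sum_{u,v}\Phi(u,v)\Pr[u\in\caM^\perp\setminus\caM,\ v-cu\in\caM].
\end{equation}
For $v=cu\ne0$ the probability is $q$. Otherwise it vanishes unless $u,v$ are independent and orthogonal. There are $(D^2-1)(D^2/d-d)$ such pairs, and they form one symplectic orbit. For fixed $\caM$, the event holds for $q(D^2-1)(D/d-1)$ of them. Its probability is therefore $q/(D+d)$. The sum of $\Phi$ over these pairs is $D^2J_0-D\sum_{c'}K_{c'}$, so
\begin{equation}\label{eq:Kstar}
K_c^*=\gamma\Bigl(K_c+\frac{DJ_0-\sum_{c'}K_{c'}}{D+d}\Bigr).
\end{equation}

If $[u,v]=s\ne0$, counting pairs in the same way gives
\begin{equation}\label{eq:noncomm}
\Pr[u,v\in\caM^\perp]=\frac{(D/d)^2(d^2-1)d}{(D^2-1)D^2/d}=\frac{d^2}{\gamma D^2}.
\end{equation}
Hence $J_s^*=\gamma J_s$ for $s\ne0$. On one qudit, orthogonal vectors are linearly dependent, so $J_0^*=d^{-1}\sum_cK_c^*$. Thus
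\begin{equation}\label{eq:taustar}
\tau_\lambda^*=\gamma(\tau_\lambda-J_0)+\frac1d\sum_cK_c^* .
\end{equation}

Any vector $z$ with at most $d$ entries obeys $d^{1/p}|d^{-1}\sum_jz_j|\le\|z\|_p$. Equations~\eqref{eq:Kstar} and \eqref{eq:taustar} therefore imply $\|K^*\|_p\le\gamma(\frac32\|K\|_p+\|\tau\|_p)$ and $\|\tau^*\|_p\le2\gamma\|\tau\|_p+\|K^*\|_p$. So $\caN_p(\caF^*)\le4\gamma\,\caN_p(\caF)\le5\caN_p(\caF)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}

Let $\caF_0=\{(\rho,A)\}$. The three compressions produce $\caF_1=\caF_0^*$, $\caF_2=(\caF_1\otimes\caF_0)^*$, and $\caF_3=(\caF_2\otimes\caF_0)^*$. By Lemma~\ref{lem:compress} and Eq.~\eqref{eq:holder}, the value of $\caF_3$ is $[\tr(\rho A)]^3$, and
\begin{equation}
\caN_1(\caF_3)\le5\,\caN_{3/2}(\caF_2)\,\caN_3(\caF_0)\le25\,\caN_3(\caF_1)\,\caN_3(\caF_0)^2\le125\,\caN_3(\caF_0)^3 .
\end{equation}
The final measurement picks one of the $d+1$ lines of $\bbF_d^2$ uniformly. Summing over the pairs $(\sigma,A')\in\caF_3$, we get
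\begin{align}
\bbE X_A&=\sum_{\caF_3}\sum_{\ell,m}\sigma_\ell(m)A'_\ell(m)=\sum_{\caF_3}\tr(\sigma A')=[\tr(\rho A)]^3,\\
\bbE X_A^2&=(d+1)\sum_{\caF_3}\sum_{\ell,m}\sigma_\ell(m)A'_\ell(m)^2=\frac{d+1}d\sum_cK_c(\caF_3)\lesssim\caN_3(\caF_0)^3 .\label{eq:variance}
\end{align}
For $A=B$, Eq.~\eqref{eq:single} and Lemma~\ref{lem:light} give $\caN_3(\caF_0)\lesssim1$. \qed

\subsection{Proof of Proposition~\ref{pro:magic}}

The second moment is linear in $\rho$, so we may take $\rho$ pure. Since $\psi_0=B+H$ and $\kappa$ ignores multiples of the identity,
\begin{equation}
\kappa(\rho,\psi_0,\psi_0)=\kappa(\rho,\psi,B)+\kappa(\rho,B,\psi)-\kappa(\rho,B,B)+\kappa(\rho,H,H).
\end{equation}
Lemma~\ref{lem:kappa} bounds the $3$-norms of the first three terms. As $|\hat\rho|\le1$, the Cauchy--Schwarz inequality gives $|\kappa_\lambda(\rho,H,H)|\le\|H\|_2^2\le\sum_i\nu_i\psi_i$. By H\"older's inequality, Eq.~\eqref{eq:nu}, and the bound $\psi_i\le2(\psi_i-1/d)$ for heavy $i$,
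\begin{equation}
\Bigl(\sum_i\nu_i\psi_i\Bigr)^3\le4\sum_i\nu_i\psi_i^3\le\frac{64d}D\sum_\ell\|\psi_\ell^\circ\|_2^4\le64\,\Xi(\psi).
\end{equation}
The last step uses $\|\psi_\ell^\circ\|_2^2=d^{-1}\sum_{\alpha\ne0}|\hat\psi(\alpha u_\ell)|^2$. Hence $\|\kappa(\rho,\psi_0,\psi_0)\|_3^3\lesssim1+d\,\Xi(\psi)$.

For $\lambda\ne0,1$, cyclicity and Eq.~\eqref{eq:swap} give $\tau_\lambda(\rho,\psi,\psi)=\kappa_\lambda(\rho,\psi,\psi)+1/D$. So $\tau_\lambda(\rho,\psi_0,\psi_0)=\kappa_\lambda(\rho,\psi_0,\psi_0)+O(1/D)$. The entries $\tau_0$, $\tau_1$, and $K_{-1}$ are at most $1$ in modulus, and Eq.~\eqref{eq:variance} proves the first claim.

If $F\ge1/2$, then $y=F-1/D\ge1/6$. The empirical mean $\bar X$ of $X_{\psi_0}$ has expectation $y^3$, and its real cube root obeys $|\bar X^{1/3}-y|\le4|\bar X-y^3|/(3y^2)$. This proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

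It suffices to achieve mean error $O(\varepsilon)$ and then rescale $\varepsilon$. If $d<\varepsilon^{-3}$, we use single-copy random Clifford measurements. By Theorem~2 of Ref.~\cite{MYZ}, their unbiased fidelity estimator has variance at most $2d-1$, so $O(d/\varepsilon^2)=O(\varepsilon^{-5})$ copies suffice. From now on assume $d\ge\varepsilon^{-3}$. We estimate the last two terms of $F=1/D+\tr(\rho B)+\tr(\rho H)$ separately.

\subsection{The light part}

Perform $\lceil\varepsilon^{-6}\rceil$ chain rounds and let $\bar X$ be the mean of $X_B$. Theorem~\ref{thm:chain} gives $\bbE|\bar X-[\tr(\rho B)]^3|\lesssim\varepsilon^3$. Real cube roots satisfy $|x^{1/3}-y^{1/3}|\le2|x-y|^{1/3}$. By Jensen's inequality, $\bbE|\bar X^{1/3}-\tr(\rho B)|\lesssim\varepsilon$.

\subsection{Bell rounds with one memory qudit}

Fix $U\in\Cl(n,d)$, with the associated subspace $\caM$ as in Lemma~\ref{lem:compress}; for $n=1$ we have $\caM=\{0\}$. A Bell round draws a uniformly random point $(a_1,a_2)$ on the conic $a_1^2+a_2^2=-1$. This conic has $d\pm1$ points and meets every affine line in at most two points.

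The round applies $U$ to each of three copies and measures the first $n-1$ qudits of each. The three remaining qudits are treated as follows. For $x=(x_1,x_2)\in\bbF_d^2$ put $\bar x=(x_1,-x_2)$. The maps $x\mapsto(a_1x,a_2x)$ and $x\mapsto(\bar x,0)$ are injective, and both reverse the sign of the symplectic form. By Witt's theorem, some two-qudit Clifford unitary maps $W_{a_1x}\otimes W_{a_2x}$ to $W_{\bar x}\otimes\bbI$ for all $x$. Store the first qudit. When the second is available, apply this unitary and discard the second qudit. When the third is available, measure the commuting operators $W_{\bar x}\otimes W_x$ on the memory and the third qudit.

For every line $\ell\subset\caM^\perp$, these outcomes determine the eigenvalue $\omega^{y_\ell}$ of $W_{a_1u_\ell}\otimes W_{a_2u_\ell}\otimes W_{u_\ell}$ on the three original copies. Thus $y_\ell$ is distributed as $a_1m_1+a_2m_2+m_3$, where $m_1,m_2,m_3$ are independent with distribution $\rho_\ell$.

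Let $i=(\ell,m)$ with $\ell\subset\caM^\perp$, let $P_i=\rho_\ell(m)$, and let $\pi_i$ be the probability that $y_\ell=(a_1+a_2+1)m$. This event is certain if $m_1=m_2=m_3=m$. For any other triple it holds for at most two points of the conic. Hence
\begin{equation}
P_i^3\le\pi_i\le P_i^3+\frac2{d-1}.
\end{equation}

A \emph{batch} consists of $R=\lceil\varepsilon^{-3}\rceil$ independent Bell rounds with the same $U$. Let $\hat\pi_i$ be the frequency of the event in the batch, and put $\hat P_i=\hat\pi_i^{1/3}$. If $\pi_i\le1/R$, Jensen's inequality gives $\bbE|\hat P_i-\pi_i^{1/3}|\le2R^{-1/3}$. Otherwise $\bbE|\hat P_i-\pi_i^{1/3}|\le\pi_i^{-2/3}\sqrt{\pi_i/R}\le R^{-1/3}$. In both cases,
\begin{equation}\label{eq:Phat}
\bbE\bigl[|\hat P_i-P_i|\bigm|U\bigr]\lesssim R^{-1/3}+d^{-1/3}\lesssim\varepsilon .
\end{equation}

\subsection{The heavy part}

Now let $U$ be uniformly random. A line lies in $\caM^\perp$ with probability $q_1=(Dd-1)/(D^2-1)\ge8d/(9D)$. Two distinct lines both lie in $\caM^\perp$ with probability at most $2d^2/D^2$. For nonorthogonal lines this follows from Eq.~\eqref{eq:noncomm}, which also holds for $n=1$. Distinct orthogonal lines exist only for $n\ge2$. In that case $\caM^\perp$ contains at most $(d+1)D^2$ of the $(D^2-1)(D^2/d-d)$ independent orthogonal pairs of vectors, which gives the bound.

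For one batch define
\begin{equation}
Y=\frac1{q_1}\sum_{i:\,\ell_i\subset\caM^\perp}\nu_iP_i,\qquad\hat Y=\frac1{q_1}\sum_{i:\,\ell_i\subset\caM^\perp}\nu_i\hat P_i .
\end{equation}
Then $\bbE Y=\tr(\rho H)+|\nu|/d$. By Eq.~\eqref{eq:nu},
\begin{equation}
\bbE Y^2\le\frac1{q_1}\sum_\ell\nu(\ell)^2+\frac{2d^2}{q_1^2D^2}|\nu|^2\lesssim1 .
\end{equation}
Equation~\eqref{eq:Phat} gives $\bbE|\hat Y-Y|\lesssim|\nu|\varepsilon$. No union bound over the heavy outcomes is needed. The mean of $\hat Y-|\nu|/d$ over $\lceil\varepsilon^{-2}\rceil$ independent batches therefore estimates $\tr(\rho H)$ with mean error $O(\varepsilon)$, using $O(\varepsilon^{-5})$ copies.

Adding $1/D$ and the two estimates gives $\hat F_\psi$. Every round uses three copies and one memory qudit, and no measurement depends on $\psi$ or on earlier outcomes. \qed

\section{Proofs of Theorems~\ref{thm:nomemory} and \ref{thm:precision}}\label{sec:lower}

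\subsection{Auxiliary results}

A linear code $\caC\subset\bbF_d^N$ is \emph{self-orthogonal} if $a\cdot a'=\sum_ja_ja_j'=0$ for all $a,a'\in\caC$. A set $I\subset\{1,\dots,N\}$ \emph{covers} $\caC$ if it contains the support of a nonzero word. For a line $\ell\subset\bbF_d^2$, let $\ell^I\subset(\bbF_d^2)^N$ consist of the vectors $(a_1u_\ell,\dots,a_Nu_\ell)$ with $a$ supported in $I$. A \emph{$p$-random} set contains each element independently with probability $p$.

\begin{lemma}\label{lem:code}
For every isotropic subspace $\Lambda\subset(\bbF_d^2)^N$ there is a self-orthogonal code $\caC$ with the following property. If $I$ does not cover $\caC$, then $\Lambda\cap\ell^I\ne\{0\}$ for at most $|I|$ lines $\ell$.
\end{lemma}

\begin{proof}
Let $\caC_\ell=\{a:(a_1u_\ell,\dots,a_Nu_\ell)\in\Lambda\}$. For $a\in\caC_\ell$ and $a'\in\caC_{\ell'}$, isotropy gives $[u_\ell,u_{\ell'}]\,a\cdot a'=0$. So the codes of distinct lines are orthogonal to each other. Let $E=\sum_\ell\caC_\ell$, and let $\caC$ be the set of words in $E$ that are orthogonal to all of $E$. This code is self-orthogonal.

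Suppose more than $|I|$ lines have a nonzero word $a^\ell\in\caC_\ell$ supported in $I$. These words are linearly dependent, so some $a^\ell$ is a combination of words from other lines. It is then orthogonal to $\caC_\ell$, as well as to all other $\caC_{\ell'}$. Hence $a^\ell\in\caC$, and $I$ covers $\caC$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose $d\equiv3\pmod4$ and $0<p\le1/4$. A $p$-random set covers a given self-orthogonal code $\caC\subset\bbF_d^N$ with probability at most $11Np^3$.
\end{lemma}

\begin{proof}
For a coordinate $i$, let $\caG_i$ be the increasing family of sets $J\not\ni i$ such that $J\cup\{i\}$ contains the support of a word with $a_i=1$. Let $\mu_i(t)$ be the probability that a $t$-random subset of the other coordinates belongs to $\caG_i$. Adding $i$ to $J$ raises the dimension of the subcode supported there by one if $J\in\caG_i$, and by zero otherwise. Differentiation in $t$ shows that the expected dimension of the subcode on a $p$-random set is $\sum_i\int_0^p\mu_i(t)\,dt$. By Markov's inequality, it suffices to prove $\mu_i(t)\le32t^2$ for $t\le1/4$. Fix $i$ and drop the subscript.

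The family $\caG$ has two properties. First, any two members intersect, since otherwise the corresponding words would have inner product $1$. Second, for $j\ne i$ there are no three pairwise disjoint sets $J_1,J_2,J_3$, avoiding $i$ and $j$, with all $J_k\cup\{j\}\in\caG$. Indeed, the $j$th entries $x_k$ of the corresponding words would satisfy $1+x_kx_l=0$ for $k\ne l$. This forces $x_1=x_2$ and $x_1^2=-1$, which is impossible for $d\equiv3\pmod4$.

Let $0<t\le1/2$. Let $\iota_j$ be the probability that $J\notin\caG$ and $J\cup\{j\}\in\caG$, for a $t$-random set $J$ avoiding $i$ and $j$. We can couple $\lfloor1/t\rfloor$ such sets so that they are pairwise disjoint. The second property then gives $\iota_j\le2/\lfloor1/t\rfloor\le4t$. The Margulis--Russo formula \cite{ODonnell} states that $\mu'(t)=\sum_j\iota_j$.

We now use the spectral method of Ref.~\cite{Friedgut}. Expand the indicator of $\caG$ in the orthonormal basis $\prod_{j\in Z}(z_j-t)/\sqrt{t(1-t)}$, where $z_j\in\{0,1\}$, and call the coefficients $c_Z$. Then $c_\emptyset=\mu$, $\sum_Zc_Z^2=\mu$, and $c_{\{j\}}=\sqrt{t(1-t)}\,\iota_j$. Draw disjoint sets $J,J'$ by independently placing each coordinate in $J$, in $J'$, or in neither, with probabilities $t,t,1-2t$. With $r=t/(1-t)\le\min\{1,2t\}$, the first property gives
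\begin{equation}
0=\Pr[J,J'\in\caG]=\sum_Z(-r)^{|Z|}c_Z^2\ge\mu^2-t^2\sum_j\iota_j^2-r^3\mu .
\end{equation}
Consequently $\mu^2\le4t^3\mu'+8t^3\mu$ on $(0,1/2]$.

Suppose $\mu(t_0)>32t_0^2$ for some $0<t_0\le1/4$. For $t\in[t_0,2t_0]$, monotonicity gives $\mu(t)\ge128t_0^3\ge16t^3$, and hence $\mu^2\le8t^3\mu'$. Integration yields
\begin{equation}
\frac1{\mu(t_0)}\ge\int_{t_0}^{2t_0}\frac{dt}{8t^3}=\frac3{64t_0^2},
\end{equation}
which contradicts $\mu(t_0)>32t_0^2$.
\end{proof}

\subsection{The hard instance}

Preparing $|0\>^{\otimes(n-1)}$ is a stabilizer operation. Appending it to each copy and to the target reduces both theorems to the case $n=1$.

Every POVM element of a stabilizer protocol is a nonnegative combination of projectors onto stabilizer states. Indeed, the cone of such combinations contains the identity. It is preserved by the adjoints of all allowed steps, namely Clifford conjugation, projection onto a computational-basis outcome, tensoring with the identity, and partial inner product with a stabilizer state. Refining a measurement loses no information. We may therefore assume that each outcome $\xi$ has a POVM element proportional to the projector onto one $N$-qudit stabilizer state $|\xi\>$, with Lagrangian subspace $\Lambda_\xi$. For a protocol that measures blocks, each POVM element is a tensor product over the blocks used in that record. In that case $|\xi\>$ can be taken to be a product state, and $\Lambda_\xi$ is a direct sum over blocks.

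Let $p=4\varepsilon\le1/4$. For each line $\ell\subset\bbF_d^2$ take the target $S_\ell=\Pi_{\ell,0}$, and compare the inputs $\bbI/d$ and $pS_\ell+(1-p)\bbI/d$. Their fidelities with $S_\ell$ differ by $p(1-1/d)>2\varepsilon$. For an $\varepsilon$-accurate protocol, their outcome distributions $Q_0$ and $Q_\ell$ thus have total variation distance at least $1/3$.

The $N$ copies of the second input are an average, over a $p$-random set $I$, of the product state $\sigma_{\ell,I}$ that equals $S_\ell$ on $I$ and $\bbI/d$ elsewhere. The function $\hat\sigma_{\ell,I}$ is supported on $\ell^I$. If $\Lambda_\xi\cap\ell^I=\{0\}$, then $\<\xi|\sigma_{\ell,I}|\xi\>=d^{-N}$, so $\xi$ has the same probability as under $Q_0$. It follows that $Q_0(\xi)-Q_\ell(\xi)\le Q_0(\xi)\Pr_I[\Lambda_\xi\cap\ell^I\ne\{0\}]$. Summing the positive parts and averaging over the $d+1$ lines, we obtain
\begin{equation}\label{eq:TV}
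\frac13\le\max_\xi\ \Pr_{\ell,I}\bigl[\Lambda_\xi\cap\ell^I\ne\{0\}\bigr].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:nomemory}}

A self-orthogonal code of length one is zero. So is one of length two when $-1$ is not a square, that is, when $d\equiv3\pmod4$. Since $\Lambda_\xi$ is a direct sum over blocks, $\Lambda_\xi\cap\ell^I$ is nonzero only if the intersection is nonzero in some block. Applying Lemma~\ref{lem:code} to each block shows that this happens for at most $|I|$ lines in total. Equation~\eqref{eq:TV} gives $1/3\le pN/(d+1)$, that is, $N\ge(d+1)/(12\varepsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:precision}}

Apply Lemma~\ref{lem:code} to $\Lambda_\xi$ and Lemma~\ref{lem:cover} to the resulting code. Equation~\eqref{eq:TV} gives
\begin{equation}
\frac13\le\frac{pN}{d+1}+11Np^3 .
\end{equation}
One of the two terms is at least $1/6$, so $N\ge\min\{(d+1)/(6p),\,1/(66p^3)\}$ with $p=4\varepsilon$. \qed

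\end{document}
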